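# ON THE COMPLEXITY OF WARM STARTS FOR INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $D$ be the distance, in the Riemannian metric of the barrier, from a warm start to the sought point on the barrier trajectory. A method that knew this point could reach it in $O(1+D)$ short steps. We ask whether polynomially many steps in $D$ suffice without that knowledge. For a general self-concordant barrier given by a local oracle they do not: every method, even a randomized one, needs $2^{\Omega(D)}$ oracle calls in the worst case. They do suffice for a convex quadratic objective and any number of conic constraints, if each constraint has its own logarithmically homogeneous barrier with bounded parameter. When these parameters are at most $\nu$ and $D\ge1$, we give a deterministic method that solves $O(\nu D^4(D+\log\nu)^3)$ Newton systems in exact arithmetic. For linear, convex quadratic and second-order cone programming this is $O(D^7)$, regardless of the number of constraints, the dimension, the barrier parameter $\mu$ and the conditioning of the data.

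**keywords:** interior method, warm start, self-concordant barrier, Riemannian distance, linear programming, oracle complexity.

## 1. Introduction

We consider the convex program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad A_ix-b_i\in\mathcal K_i,\quad i=1,\dots,m, \tag{1}$$

where $f$ is a convex quadratic function, possibly linear, and each $\mathcal K_i$ is a proper cone. An interior method equips each cone with a barrier $F_i$ and, for a given $\mu>0$, seeks the minimizer $x^*$ of

$$\varphi(x)=\frac1\mu f(x)+\sum_{i=1}^mF_i(A_ix-b_i). \tag{2}$$

In a *warm start* we hold the slack vector $\tilde s$ obtained from another such problem. We would like the work of finding $x^*$ to reflect only how far the solution has moved.

Forsgren [7] explained why this is difficult. For small $\mu$, the first Newton step resembles a sequential quadratic programming step on the old active set, and for a degenerate linear program it may be of size $1/\mu$. For remedies, see Yildirim and Wright [18], Gondzio and Grothey [8], Skajaa, Andersen and Ye [17], Chen, Goulart and Jones [3], and Harish [9]. The worst-case bounds in this line of work either restrict the perturbation to what a few Newton steps can absorb, or retain a factor of at least $\sqrt m$.

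We measure the movement by the Riemannian distance $D$ from $\tilde s$ to $s^*=Ax^*-b$. For linear constraints, $D^2=\sum_i\log^2(s_i^*/\tilde s_i)$. As shown by Nesterov and Todd [15], $D$ determines, up to constants, the least number of short steps between the two points. The bounds in $D$ alone that we know of are exponential. They come from damped Newton steps [12] or from path following, see Dvurechensky and Nesterov [6]. Nesterov and Nemirovski [14] showed that the central path from the analytic center of a bounded set is nearly shortest, but only up to the fourth root of the total parameter of the barrier and logarithmic terms. That factor grows with $m$.

Section 3 shows that the exponential is unavoidable for a general barrier accessed through a local oracle. Section 4 removes it when each $F_i$ has a bounded parameter, however large $m$ is. The lower bound uses the chain constructions of Nemirovsky and Yudin [11] with random rotations, as in Carmon et al. [2]. Its new ingredient is a barrier whose metric has a shortcut past the chain. The upper bound uses a weighted form of a divergence inequality of Permenter [16], and a reweighting argument in the manner of Clarkson [5]. For other uses of adaptive weights, see Christiano et al. [4] and Lee and Sidford [10].

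## 2. Background

This section fixes the notation and gives two lemmas. The standard facts quoted in Section 2.1 may be found in [12, 13].

### 2.1 Self-concordant barriers

Let $F$ be a $C^3$ function with positive definite Hessian on an open convex set $\Omega$, tending to infinity at the boundary. It is a *$\vartheta$-self-concordant barrier* if $|F'''|\le2(F'')^{3/2}$ and $|F'|\le(\vartheta F'')^{1/2}$ along every line. We write $y(s)=-\nabla F(s)$, $H(s)=\nabla^2F(s)$ and $\|u\|_s=(u^TH(s)u)^{1/2}$, with dual norm $\|\cdot\|_s^*$. If $r=\|u\|_s<1$, then $s+u\in\Omega$ and

$$\|y(s+u)-y(s)+H(s)u\|_s^*\le\frac{r^2}{1-r},\qquad \|\cdot\|_{s+u}^*\le\frac{\|\cdot\|_s^*}{1-r}. \tag{3}$$

Each $F_i$ in (2) is assumed to be a self-concordant barrier that is *logarithmically homogeneous*, i.e., $F_i(ts)=F_i(s)-\nu_i\log t$. We let $\nu=\max_i\nu_i\ge1$. A half-line has $\nu_i=1$, and a second-order cone of any dimension has $\nu_i=2$. For such a barrier,

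$$H(s)s=y(s)\in\mathcal K_i^*,\qquad y(s)^Ts=\nu_i,\qquad \|z\|_s\le y(s)^Tz\quad\text{for }z\in\mathcal K_i. \tag{4}$$

We let $A$ and $b$ denote the stacked data. Throughout, we assume that $\nabla^2f+A^TA$ is positive definite and that $x^*$ exists. The initial slacks $\tilde s_i$ are arbitrary interior points of the cones. In particular, $\tilde s$ need not be of the form $Ax-b$.

A strictly feasible $x$ is called *centered* if the Newton decrement of $\varphi$ at $x$ is at most $1/9$. Such a point is within $1/8$ of $x^*$ in the local norm of $\varphi$, and Newton's method converges quadratically from it. The task is to find a centered point.

### 2.2 Riemannian distance

The length of a curve $s(t)$ is $\int\|\dot s\|_{s}\,dt$, and $\operatorname{dist}(s,z)$ is the infimum of the lengths of curves from $s$ to $z$. By self-concordance, local norms change by a factor of at most $e^\ell$ along a curve of length $\ell$. We set

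$$D_i=\operatorname{dist}(\tilde s_i,s_i^*),\qquad D^2=\sum_{i=1}^mD_i^2,$$

so that $D$ is the distance for the barrier $\sum_iF_i$. For interior points $s$ and $z$ of one cone $\mathcal K_i$, define

$$h(s,z)=y(s)^Tz+y(z)^Ts,\qquad \chi(s,z)=h(s,z)-2\nu_i=(y(z)-y(s))^T(s-z).$$

**LEMMA 1** *Let $g(u)=y(z)^Tu-z^TH(s)u$ be the derivative of $h(\cdot,z)$ at $s$ in the direction $u$. Let $s^+=s+u$ if $\|u\|_s\le1/2$, and $s^+=s$ otherwise. Then*

*(i) $0\le\chi(s,z)\le(e^{\operatorname{dist}(s,z)}-1)^2$;*

*(ii) $h(s,z')\le e^{\operatorname{dist}(z,z')}h(s,z)$ for every interior $z'$;*

*(iii) $\chi(s^+,z)\le\chi(s,z)+g(u)+2\|u\|_s^2\,h(s,z)$.*

**Proof** Convexity gives $\chi\ge0$. Integration along a curve of length $\ell$ from $s$ to $z$ bounds both $\|z-s\|_s$ and $\|y(z)-y(s)\|_s^*$ by $\int_0^\ell e^t\,dt$. This proves (i).

For $u\ne0$, the points $s\pm u/\|u\|_s$ lie in $\mathcal K_i$, so $|y(z)^Tu|\le\|u\|_s\,y(z)^Ts$. By (4), $|z^TH(s)u|\le\|u\|_s\,y(s)^Tz$. Hence $|g(u)|\le\|u\|_sh(s,z)$. Since $h$ is symmetric, $\log h$ is 1-Lipschitz in each argument, which is (ii).

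If $\|u\|_s>1/2$, the same bound gives $|g(u)|\le2\|u\|_s^2h(s,z)$, and (iii) follows. Otherwise, (3) and (4) give

$$\chi(s+u,z)-\chi(s,z)-g(u)=z^T\big(y(s+u)-y(s)+H(s)u\big)\le2\|u\|_s^2\,y(s)^Tz,$$

and (iii) follows again. ■

### 2.3 Newton equations

Given interior points $s_i$ and numbers $a_i\ge1$, let $y_i=y(s_i)$ and $H_i=H(s_i)$. A *Newton system* is the linear system in $x$ and $d$ given by

$$A_ix-b_i=a_i(s_i+d_i),\quad i=1,\dots,m,\qquad \frac1\mu\nabla f(x)=\sum_{i=1}^ma_iA_i^T(y_i-H_id_i). \tag{5}$$

Elimination of $d$ leaves the usual positive definite matrix $\nabla^2f/\mu+\sum_iA_i^TH_iA_i$. If all $a_i=1$ and $s$ is feasible, (5) gives the Newton step for $\varphi$. In general it gives a primal-dual step in which constraint $i$ has its own barrier parameter $a_i^2\mu$.

We abbreviate $h_i=h(s_i,s_i^*)$ and $\chi_i=\chi(s_i,s_i^*)$, let $g_i$ be the corresponding derivative, and set

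$$X=\sum_ia_i\chi_i,\qquad E=\sum_ia_i^2\|d_i\|_{s_i}^2.$$

**LEMMA 2** *The solution of (5) satisfies*

$$\sum_ia_ig_i(d_i)\le\nu\sum_i(a_i-1)^2-X-E. \tag{6}$$

*If all $a_i=1$, then $X\le1/(400\nu)$ implies $E\le1/16$, and $E\le1/16$ implies that $x$ is centered.*

**Proof** Let $\bar s_i=a_i(s_i+d_i)$, $\bar y_i=a_i(y_i-H_id_i)$ and $y_i^*=y(s_i^*)$. Since $\nabla f(x^*)/\mu=A^Ty^*$, we have

$$(\bar s-s^*)^T(\bar y-y^*)=(x-x^*)^T\nabla^2f\,(x-x^*)/\mu\ge0.$$

By (4), constraint $i$ contributes

$$a_i^2(\nu_i-\|d_i\|_{s_i}^2)+\nu_i-a_i\big(\chi_i+2\nu_i+g_i(d_i)\big)$$

to the left-hand side. Summation gives (6).

Now let all $a_i=1$. If $X\le1/(400\nu)$, then $h_i\le3\nu$. Lemma 1(iii) with $u=td_i$ and $t=1/(12\nu)$, together with (6), gives $0\le X-tE+6\nu t^2E$. Hence $E\le24\nu X\le1/16$.

Finally, let $r=\sqrt E\le1/4$. Then $Ax-b=s+d$ is interior, and $\nabla\varphi(x)=A^T(\bar y-y(s+d))$. By (3), applied to $\sum_iF_i$, the Newton decrement is at most $r^2/(1-r)^2\le1/9$. ■

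## 3. Warm starts for general nonlinear constraints

In this section the barrier is known only through a *local oracle*. Given a point, the oracle either reports that the point is outside the domain or returns the value and the derivatives of all orders there. Computation between calls is unrestricted.

We construct a barrier containing a chain of constraints that can only be discovered one at a time. One further constraint determines the solution, and it stays invisible until the whole chain is known. A short curve reaches the solution without coming near the chain.

Fix an integer $N\ge16$, and let

$$L=\sqrt N,\qquad R^2=16N^5,\qquad n=N+\lceil8R^2\log(2N^3)\rceil.$$

All implied constants below are absolute. The variable is $z=(x,\tau)\in\mathbb R^n\times\mathbb R$. On the bounded set $\Omega_0=\{z:\|x\|^2<R^2\tau,\ \tau<1\}$, define

$$Q=\frac{\|x\|^2}{\tau},\qquad G_0=Q-\log(R^2\tau-\|x\|^2)-\log(1-\tau).$$

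Let primes denote derivatives in a direction $(\Delta x,\Delta\tau)$, and put $q=\Delta\tau/\tau$ and $p=\Delta x-qx$. Differentiation gives

$$Q'=2x^Tp/\tau+Qq,\qquad Q''=2\|p\|^2/\tau,\qquad Q'''=-3qQ''. \tag{7}$$

Since $R^2\tau-\|x\|^2=\tau(R^2-Q)$, we obtain

$$G_0''=Q''+q^2+\frac{Q''}{R^2-Q}+\frac{(Q')^2}{(R^2-Q)^2}+\frac{\Delta\tau^2}{(1-\tau)^2}. \tag{8}$$

If $\ell(x)=w^Tx$ with $\|w\|\le\sqrt2$, then $\ell(\Delta x)=w^Tp+q\,\ell(x)$. As $\tau<1$, it follows that

$$|\ell(\Delta x)|\le(1+|\ell(x)|)\sqrt{G_0''}. \tag{9}$$

Fix a nondecreasing $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $\phi$ on $(-\infty,L)$ by $\phi''(t)=\zeta(t)/(L-t)^2$, with $\phi=0$ on $(-\infty,1]$.

Let $v_1,\dots,v_N\in\mathbb R^n$ be orthonormal, with $v_1$ the first unit vector. Write $\xi_j=v_j^Tx$, and let $\bar\xi$ be the mean of $\xi_1,\dots,\xi_N$. Define

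$$\ell_i(x)=\xi_i-\xi_{i+1}\quad(1\le i<N),\qquad \ell_0(x)=\frac{\xi_1-\bar\xi/2}{NL},$$

and let

$$G=G_0+\sum_{i=0}^{N-1}\phi(\ell_i(x))\qquad\text{on}\quad\Omega=\{z\in\Omega_0:\ell_i(x)<L\text{ for all }i\}.$$

**LEMMA 3** *There is an absolute constant $c_0\ge1$ such that $F=c_0G$ is an $O(N^{10})$-self-concordant barrier for $\Omega$. Its minimizer is $\tilde z=(0,1/2)$.*

**Proof** The function $G$ is smooth, has a positive definite Hessian, and tends to infinity at the boundary of $\Omega$. We bound the first and third derivatives term by term. All terms are convex, so the second derivative of each is at most $G''$.

The two logarithms in $G_0$ are 1-self-concordant barriers. By (7) and (8),

$$|Q'''|\le3(G'')^{3/2},\qquad |Q'|\le\sqrt{2QQ''}+Q|q|\le3R^2\sqrt{G''}.$$

For a term with $\ell_i(x)\ge2$, we have $\phi'''=2(\phi'')^{3/2}$ and $0\le\phi'\le\sqrt{\phi''}$. Together these terms contribute at most $2(G'')^{3/2}$ to $|G'''|$, and at most $N\sqrt{G''}$ to $|G'|$.

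For a term with $1<\ell_i(x)<2$, we have $|\phi'''|=O(1/L^2)=O(1/N)$ and $0\le\phi'\le1$, while (9) gives $|\ell_i(\Delta x)|\le3\sqrt{G''}$. Together these terms contribute $O((G'')^{3/2})$ and $O(N\sqrt{G''})$, respectively. The remaining terms contribute nothing.

Thus $|G'''|=O((G'')^{3/2})$ and $|G'|=O(R^2\sqrt{G''})$, which proves the first claim. Near $\tilde z$ we have $G=G_0$, and $\nabla G_0(\tilde z)=0$. ■

The next lemma gives the new objective and the shortcut.

**LEMMA 4** *There is a vector $c$, independent of $v_2,\dots,v_N$, for which the minimizer $z^*$ of $c^Tz+F(z)$ satisfies $\operatorname{dist}(\tilde z,z^*)=O(\log N)$. Every $z\in\Omega$ with $|\xi_N|<1/2$ satisfies $\operatorname{dist}(z,z^*)\ge\log N$.*

**Proof** Let $v=v_1+\dots+v_N$, and let $x(t)=2NLt\,v$ for $1\le t<L$. Then $\ell_0(x(t))=t$, $\ell_i(x(t))=0$ for $i\ge1$, and $\|x(t)\|^2\le R^2/4$. At the point $(x(t),1/2)$,

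$$\nabla_xG=\kappa(t)x(t)+\frac{\phi'(t)}{NL}\Big(v_1-\frac v{2N}\Big),\qquad\text{where}\quad\kappa(t)=4+\frac4{R^2-Q}\in[4,5].$$

The multiples of $v$ cancel if $\phi'(t)=4N^4\kappa(t)t$. This equation has a root $t^*$, since $\phi'(1)=0$ and $\phi'(t)\to\infty$ as $t\to L$. Neither the equation nor $\partial G/\partial\tau$ at this point depends on $v_2,\dots,v_N$. We may therefore take $z^*=(x(t^*),1/2)$ and $c=-\nabla F(z^*)$. The definition of $\phi$ also gives

$$\frac1{L-t^*}\le1+\phi'(t^*)=O(N^5). \tag{10}$$

Let $\tau_0=1/R^2$. We join $\tilde z$ to $z^*$ by three segments, through $(0,\tau_0)$ and $2\tau_0z^*$. On all of them, $\ell_i=0$ for $i\ge1$. It suffices to bound their lengths in the metric of $G$.

On the first segment $x=0$, so (8) gives $G''\le2q^2$. Its length is $O(\log R)$.

On the second, parametrized over $[0,1]$, we have $q=0$, $Q\le1$, $|Q'|\le2$, $Q''\le2$ and $\ell_0\le1$. Its length is $O(1)$.

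The third lies on a ray from the origin, so $p=0$, $Q''=0$ and $Q'=Qq$. As $Q\le R^2/2$ and $\tau\le1/2$, (8) gives $G_0''\le3q^2$. The term $\phi(\ell_0)$ adds at most $\int_0^{t^*}dt/(L-t)$ to the length. By (10), the length is $O(\log N)$.

Finally, (9) shows that $\log(1+|\xi_N|)$ is 1-Lipschitz in the metric of $F$. Since $\xi_N\ge2N^{3/2}$ at $z^*$, the last claim follows. ■

**THEOREM 5** *Let $v_2,\dots,v_N$ be a uniformly random orthonormal system orthogonal to $v_1$. Consider any randomized method that knows $\tilde z$, $c$ and the construction above, and that makes at most $N-2$ calls to the local oracle for $F$. Although $\operatorname{dist}(\tilde z,z^*)=O(\log N)$, the method returns a point at distance less than $\log N$ from $z^*$ with probability at most $1/N$.*

**Proof** For $1\le r<N$, let $F^{(r)}=c_0\big(G_0+\sum_{i=1}^r\phi(\ell_i)\big)$. This function depends only on $v_1,\dots,v_{r+1}$.

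We claim that the oracles for $F$ and $F^{(r)}$ agree at every $z$ with $|\xi_j|<1/2$ for all $j>r$. If $z$ is outside the domain of $F^{(r)}$, both report infeasibility. Otherwise, $\ell_i(x)<L$ for $1\le i\le r$, and $\ell_i(x)<1$ for $i>r$. Hence $\xi_1-\bar\xi\le(N-1)L$ and $\xi_1\le(N-1)L+1/2$, which gives $\ell_0(x)<1$. All omitted terms then vanish near $z$, and the claim follows.

Run the method with its $r$th query $z^r$ answered by the oracle for $F^{(r)}$, and denote its output by $z^{N-1}$. Then $z^r$ depends only on $v_1,\dots,v_r$ and the random choices of the method. Given these, each $v_j$ with $j>r$ is uniform on the unit sphere of a subspace of dimension at least $n-N$.

If $z^r\in\Omega_0$, then $\|x^r\|\le R$, and the bound on spherical caps in [1, Lemma 2.2] gives

$$\Pr\big(|v_j^Tx^r|\ge1/2\big)\le2e^{-(n-N)/(8R^2)}\le N^{-3}.$$

Outside $\Omega_0$ the oracles always agree. By a union bound, with probability at least $1-1/N$ this run coincides with the run on $F$, and its output is either infeasible or has $|\xi_N|<1/2$. Lemma 4 completes the proof. ■

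**COROLLARY 6** *Consider (1) with $m=1$, a linear objective, a local oracle for $F_1$, and a strictly feasible start at distance at most $D$. The worst-case number of oracle calls needed to find a centered point with probability $1/2$ is $2^{\Theta(D)}$ as $D\to\infty$. There are instances with $D=O(\log\nu)$ that require $\Omega(\nu^{1/10})$ calls.*

**Proof** If $F$ is a $\vartheta$-self-concordant barrier for $\Omega$, then $400(F(z/t)-2\vartheta\log t)$ is a logarithmically homogeneous self-concordant barrier, with parameter $800\vartheta$, for the cone generated by $\Omega\times\{1\}$ [13, Proposition 5.1.4]. Take this as $F_1$, with slack $(z,1)$, objective $400c^Tz$ and $\mu=1$.

The initial distance remains $O(\log N)$, and each call for $F_1$ is answered by at most one call for $F$. A centered point is at distance less than $1$ from $z^*$ in the metric of $F$. The lower bounds thus follow from Lemma 3 and Theorem 5.

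Conversely, for a feasible start $\tilde x$ and a linear objective, convexity and Lemma 1(i) give

$$\varphi(\tilde x)-\varphi(x^*)\le\nabla\varphi(\tilde x)^T(\tilde x-x^*)=\chi(\tilde s,s^*)\le e^{2D}.$$

A damped Newton step from a point that is not centered decreases $\varphi$ by at least an absolute constant [12]. Hence $O(e^{2D})$ steps suffice. ■

## 4. Warm starts for linear programming and other products of cones

We now return to (1) with arbitrary $m$ and treat the constraints individually. At most $D^2$ of them have $D_i>1$, but we do not know which. Moreover, many others may have to move on the way to $s^*$, as Section 4.1 illustrates.

Our method makes repeated *passes*, each starting from $\tilde s$. A pass enlarges the barrier parameters of the constraints according to a vector of weights, and then reduces them at a fixed rate. A constraint that would block a step is left where it is, and one of small weight that strays too far is returned to $\tilde s_i$. These interventions are harmless if $D_i\le1$. A failed pass therefore carries information about the constraints with $D_i>1$, and this information determines the next weights.

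Let $k\ge1$ and $\Lambda$ satisfy

$$|\{i:D_i>1\}|\le k,\qquad e^\Lambda\ge\max\Big\{\sum_i\chi(\tilde s_i,s_i^*),\ 100k\nu\Big\}. \tag{11}$$

The need to know such numbers is removed in Corollary 10. Set

$$\beta=\frac1{8k},\quad B=2\cdot10^5k\nu\Lambda,\quad\eta=\frac1{12B},\quad T=\Big\lceil\frac{7\Lambda}\eta\Big\rceil,\quad M_t=4e^{2\Lambda}(1-\eta)^t.$$

The method keeps weights $\omega\ge0$ with $\sum_i\omega_i\le1$, initially $\omega=0$. Constraint $i$ is called *light* if $\omega_i<\beta/8$.

A pass starts with $s=\tilde s$ and a vector of charges $\gamma=0$. For $t=0,\dots,T-1$, it sets $a_i=1+\sqrt{M_t\omega_i}$ and $a_i^+=1+\sqrt{M_{t+1}\omega_i}$, and performs the following iteration.

1. Solve (5), and let $\epsilon_i=\eta^2\|d_i\|_{s_i}^2$.
2. Replace $s_i$ by $s_i+\eta d_i$ for every $i$ with $\epsilon_i\le1/4$.
3. For every light $i$ with $h(s_i,\tilde s_i)>Ba_i^+$, *reset* $s_i$ to $\tilde s_i$. Let $r_i=1$ for these $i$, and $r_i=0$ for the others.
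4. Let $\delta_i=\epsilon_ia_i^2/M_t+r_i(a_i^+)^2/M_{t+1}$. Add $\lambda\delta$ to $\gamma$, with the largest $\lambda\le1$ that keeps $\sum_i\gamma_i\le\beta$. If now $\sum_i\gamma_i=\beta$, abandon the pass.

If the pass is not abandoned, solve (5) once more with all $a_i=1$. If then $E\le1/16$, return $x$, which is centered by Lemma 2. In all other cases the pass has *failed*, and the next pass uses the weights

$$\omega^+=(1-\beta)\omega+\gamma. \tag{12}$$

Apart from the Newton system, an iteration needs $O(1)$ barrier evaluations and vector operations per constraint. The points $s_i$ stay interior. By step 3, every light constraint satisfies

$$h(s_i,\tilde s_i)\le Ba_i \tag{13}$$

at the start of each iteration.

For the analysis, fix a pass, and let $S$ be the set of light constraints with $D_i>1$. Let $Z_t=X/M_t$ at the start of iteration $t$, and let $\bar Z=400\nu\Lambda$. For iteration $t$, define

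$$\sigma_t=\sum_{i\in S}\epsilon_i,\qquad\rho_t=\sum_{i\notin S}\delta_i.$$

**LEMMA 7** *Assume that $Z_t\le\bar Z$. Then there is a number $Z'\ge0$ such that*

$$Z'+\tfrac14B\rho_t\le(1+3\sigma_t)Z_t+2\eta\nu. \tag{14}$$

*If no constraint in $S$ is reset in iteration $t$, we may take $Z'=Z_{t+1}$.*

**Proof** We first show that $h_i\le3Ba_i$ for $i\notin S$. If $i$ is light, then $D_i\le1$, and the bound follows from (13) and Lemma 1(ii). Otherwise $a_i^2\ge\beta M_t/8$, so that

$$h_i\le X/a_i+2\nu\le8\bar Za_i/\beta+2\nu\le3Ba_i.$$

For $i\in S$ we have $a_ih_i=a_i\chi_i+2\nu_ia_i\le X+3Ba_i^2$. Together, these bounds give

$$2\sum_i\epsilon_ia_ih_i\le6B\eta^2E+2\sigma_tX=\tfrac12\eta E+2\sigma_tX.$$

Let $\hat X$ be the value of $\sum_ia_i\chi_i$ after step 2. Apply Lemma 1(iii) with $u=\eta d_i$, and then (6) with $\sum_i(a_i-1)^2\le M_t$. This gives

$$\hat X+\tfrac12\eta E\le(1-\eta+2\sigma_t)X+\eta\nu M_t. \tag{15}$$

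Next consider a constraint $i\notin S$ that is reset. It is light, so $D_i\le1$. By Lemma 1(ii), $h_i\ge Ba_i^+/3$ before the reset, and $h_i\le6\nu\le Ba_i^+/12$ after it. The reset thus decreases $a_i^+\chi_i$ by at least $B(a_i^+)^2/4$.

Let $X'$ be the value of $\sum_ia_i^+\chi_i$ when only the resets outside $S$ have been made. Since $a^+\le a$ and $B\eta^2/4\le\eta/2$,

$$X'+\tfrac14BM_{t+1}\rho_t\le X'+\tfrac14B\Big(\eta^2E+\sum_{i\notin S}r_i(a_i^+)^2\Big)\le\hat X+\tfrac12\eta E.$$

Insert (15) and divide by $M_{t+1}=(1-\eta)M_t$. This yields (14) with $Z'=X'/M_{t+1}$. ■

The following lemma states that a pass can fail only if the constraints in $S$ are charged heavily relative to their weights.

**LEMMA 8** *If the pass fails, its final charges satisfy*

$$\Gamma:=\sum_{i\in S}\frac{\gamma_i}{\omega_i+1/M_0}\ge1.$$

**Proof** Assume that $\Gamma<1$. Both $a_i^2/M_t$ and $(a_i^+)^2/M_{t+1}$ are at least $\omega_i+1/M_0$. Denoting by $\lambda_t$ and $r_{i,t}$ the values in iteration $t$, we therefore have

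$$\sum_t\lambda_t\Big(\sigma_t+\sum_{i\in S}r_{i,t}\Big)\le\Gamma<1. \tag{16}$$

An iteration that does not abandon the pass has $\lambda_t=1$. By (16), it resets no constraint in $S$.

By (11), initially $X\le(1+2e^\Lambda)e^\Lambda\le M_0$, so $Z_0\le1$. Also $\eta T\le8\Lambda$. Induction with Lemma 7 and (16) now shows that, as long as the pass has not been abandoned,

$$Z_t+\tfrac14B\sum_{j<t}\rho_j\le(1+2\eta\nu t)\prod_{j<t}(1+3\sigma_j)\le17e^3\nu\Lambda\le\bar Z. \tag{17}$$

Suppose that the pass is abandoned in iteration $t$. By (17), Lemma 7 applies to this iteration too. Since $\lambda_t\le1$ and $\lambda_t\sigma_t<1$, multiplying (14) by $\lambda_t$ gives $B\lambda_t\rho_t/4\le5\bar Z$. Together with (17), this shows that

$$\sum_{i\notin S}\gamma_i\le24\bar Z/B<\beta/2.$$

The constraints in $S$ are light, so $\sum_{i\in S}\gamma_i\le(\beta/8+1/M_0)\Gamma<\beta/4$. The total charge is then less than $\beta$, a contradiction.

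Hence the pass is completed. At its end, (17) and (11) give

$$\sum_i\chi_i\le\bar ZM_T\le1600\nu\Lambda e^{-5\Lambda}\le\frac1{400\nu}.$$

By Lemma 2 the final test succeeds, so the pass does not fail. ■

**THEOREM 9** *Under the assumptions of Section 2.1, let $k$ and $\Lambda$ satisfy (11). Then the method returns a centered point after $O(\nu k^2\Lambda^3)$ Newton systems.*

**Proof** The update (12) preserves $\sum_i\omega_i\le1$. Consequently,

$$\Psi=\sum_{i:\,D_i>1}\log(1+M_0\omega_i)$$

always lies between $0$ and $k\log(1+M_0)$. After a failed pass,

$$1+M_0\omega_i^+\ge(1-\beta)(1+M_0\omega_i)\Big(1+\frac{\gamma_i}{\omega_i+1/M_0}\Big).$$

By Lemma 8, $\Psi$ increases by at least

$$k\log(1-\beta)+\log(1+\Gamma)\ge-\tfrac17+\log2>\tfrac12.$$

Thus at most $2k\log(1+M_0)=O(k\Lambda)$ passes fail. Each pass solves at most $T+1=O(\nu k\Lambda^2)$ systems. ■

**COROLLARY 10** *Under the assumptions of Section 2.1, let $\bar D=\max\{D,1\}$. Without knowledge of $D$, a centered point can be found deterministically with*

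$$O\big(\nu\bar D^4(\bar D+\log\nu)^3\big)$$

*Newton systems.*

**Proof** Since $(e^t-1)/t$ is increasing, Lemma 1(i) gives

$$\sum_i\chi(\tilde s_i,s_i^*)\le\sum_i(e^{D_i}-1)^2\le(e^D-1)^2.$$

For any $\hat D\ge\bar D$, (11) therefore holds with $k=\hat D^2$ and $\Lambda=2\hat D+\log(100\hat D^2\nu)$.

Run the method for $\hat D=1,2,4,\dots$, giving up each run when more than $2k\log(1+M_0)$ passes have failed. Any point returned is centered, whether or not (11) holds. By Theorem 9, a point is returned at the latest for the first $\hat D\ge\bar D$. The bound for that run dominates the total. ■

Corollary 6 shows that the factor $\nu$ cannot be replaced by $\nu^{o(1)}$, even at the price of a higher power of $D$, by any method that uses the barriers through local oracles. For the most common problem classes, $\nu$ is a constant.

**COROLLARY 11** *Under the assumptions of Section 2.1, linear, convex quadratic and second-order cone programs with their standard barriers can be centered with $O(\bar D^7)$ Newton systems. For linear constraints, $D^2=\sum_i\log^2(s_i^*/\tilde s_i)$.*

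No nondegeneracy is required, and the constraint matrix may differ from that of the old problem. In the setting of [7], a constraint that changes status has a slack that moves between $\Theta(\mu)$ and $\Theta(1)$. It contributes only $D_i=\log(1/\mu)+O(1)$, even when the first Newton step is of size $1/\mu$.

### 4.1 An example from linear programming

A natural way to warm start is to interpolate between the old and the new data and follow the resulting centers. The following example shows that short steps along this path cannot give Corollary 11. For $n\ge10$ and $0\le t\le1$, consider

$$\text{minimize}\quad\frac{tn}{n+1}\sum_{j=1}^nx_j\qquad\text{subject to}\quad x\ge0,\quad\sum_{j=1}^nx_j\le n+1+tn,$$

with $\mu=1$. The old problem has $t=0$ and the new one has $t=1$. By symmetry, all components of the center have a common value $\xi$, which solves

$$\frac1\xi-\frac1{n+1+tn-n\xi}=\frac{tn}{n+1}.$$

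For both $t=0$ and $t=1$ the solution is $\xi=1$. Only the last slack changes, from $1$ to $n+1$, so $D=\log(n+1)$.

For $t=1/2$, the left-hand side is decreasing in $\xi$ and exceeds $1/2$ at $\xi=5/4$. Hence $\xi>5/4$. The other $n$ slacks thus move away and come back, and the path has length at least $2\sqrt n\log(5/4)=\Omega(e^{D/2})$. In contrast, Theorem 9 applies with $k=1$ and gives $O(D^3)$ Newton systems.

## 5. Summary

We have compared the cost of a warm start with the Riemannian distance $D$ that the solution has moved. For a general barrier given by a local oracle, the worst-case cost is exponential in $D$. For a convex quadratic objective and constraints whose individual barriers have bounded parameters, it is polynomial in $D$ and independent of the number of constraints.

The upper bound assumes exact arithmetic and has large constants. We do not claim that the exponent $7$, or the exponent $1/10$ in the lower bound, is sharp. For a semidefinite constraint of large order, Corollary 10 depends on that order, while Theorem 5 does not apply because the barrier is known explicitly. Whether such a constraint admits a bound polynomial in $D$ alone is left open.
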